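# OPTIMAL CONTROL OF A NONSYMMETRIC VARIATIONAL INEQUALITY WITHOUT COMPACTNESS OF THE CONTROLS. APPLICATION TO OBSTACLES OF FINITE ENERGY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lovíšek's existence theorem for the optimal control of coercive linear variational inequalities is extended from compact to weakly closed sets of controls. Mosco convergence may fail by an amount that is paid for by a coercive term of the cost. A relaxed problem then has a solution, and three conditions yield an ordinary optimal control; the first contains the original theorem. For obstacles in $H^1_0$ in dimension $d\ge2$ and continuous coefficients, we compute the exact relaxation in two cases: the principal part is independent of the control, or its symmetric part is a scalar multiple of the matrix in the cost. For a fixed operator and unconstrained obstacles, we decide exactly when an optimal control exists for every lower semicontinuous cost of the state that is bounded below.

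## Introduction

We study optimal controls for a variational inequality whose operator, convex functional and load all vary with the control. The operator is linear and coercive but need not be symmetric. Lovíšek [15, Theorem 1] obtained an optimal control when the admissible set is compact, the operators are norm continuous and the functionals are continuous in the sense of Mosco [16]. The later theorems of Xiao and Sofonea [18] and of Sofonea, Bollati and Tarzia [17] cover wider classes of inequalities, and Hehl et al. [13] treat coefficient control by H-convergence. These results all rest on continuity of the control-to-state map.

When the obstacle is the control, this continuity holds under a bound in $H^2$ (Lovíšek [15], Ghanem [10]) or in $W^{1,p}$, $p>2$ (Boccardo and Murat [4]). It fails under the natural bound in $H^1$, because thin spikes can lift the state (Cioranescu and Murat [7], Dal Maso and Longo [8]). Adams, Lenhart and Yong [2] nevertheless solved an $H^1$ problem with zero load. Other particular settings are treated by Adams and Lenhart [1] and by Ito and Kunisch [14], and monotone costs by Bucur, Buttazzo and Trebeschi [6].

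In Section 1 we prove an abstract theorem which requires neither compactness nor continuity of the control-to-state map, and which contains [15, Theorem 1]. In this generality an ordinary optimal control can fail to exist, so the general conclusion concerns a relaxed problem. In Section 2 the control is an $H^1_0$ obstacle which may obey pointwise bounds and enter the coefficients. Under either structural assumption named in the abstract, we find the relaxed cost explicitly and obtain a necessary and sufficient condition for existence for weakly continuous costs. In Section 3 we characterize the fixed operators and loads for which unconstrained obstacles give existence for every cost of the state. With smooth coefficients, the operator must be symmetric with respect to a weight.

Several tools are borrowed. The gap functional is due to Auslender [3]. Our spikes are variants of those in [7], which Harder and Wachsmuth [12] applied to the complementarity set. That a sign condition restricts concentration is an idea of Delort [9]. We also use the classical Hopf–Lax formula, and the device from [2] of replacing an obstacle by its state.

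## 1. Problem Statement and Main Result

### 1.1. The gap functional.

Let $V$ be a real Hilbert space, $U$ a reflexive Banach space, and $U_{ad}\subset U$ a nonempty, weakly sequentially closed set. For $e\in U_{ad}$ we are given $A(e)\in L(V,V^*)$, $L(e)\in V^*$ and a proper, convex, lower semicontinuous functional $\Phi(e,\cdot)$ on $V$. Constraints on the state are included in $\operatorname{dom}\Phi(e,\cdot)$. We assume:

**(H1)**

- 1°. $\|A(e)\|\le M$ and $\langle A(e)v,v\rangle\ge\alpha\|v\|^2$, with $\alpha>0$ and $M$ independent of $e$.
- 2°. If $e_n\rightharpoonup e$ in $U_{ad}$, then $L(e_n)\rightharpoonup L(e)$, and $A(e_n)v\to A(e)v$, $A(e_n)^*v\to A(e)^*v$ for every $v\in V$.

The state $u(e)$ is the unique solution $u$ of
$$\langle A(e)u-L(e),v-u\rangle+\Phi(e,v)-\Phi(e,u)\ge0\quad\text{for all }v\in V.\tag{1.1}$$
The gap of an arbitrary $u\in V$ is
$$G(e,u)=\sup_{v\in\operatorname{dom}\Phi(e,\cdot)}\big\{\langle A(e)u-L(e),u-v\rangle+\Phi(e,u)-\Phi(e,v)\big\}.$$

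**Lemma 1.** *We have $G(e,u(e))=0$ and $G(e,u)\ge\alpha\|u-u(e)\|^2$.*

*Proof.* Choose $v=u(e)$ in the supremum and add (1.1), written for the state $u(e)$ and the test element $u$. This gives the inequality. Also $G(e,u(e))\le0$ by (1.1). □

For $r\in V^*$ put $|r|_e^2=\sup_{v\ne0}\langle r,v\rangle^2/\langle A(e)v,v\rangle$. Then
$$\langle A(e)v+r,v\rangle\ge-\tfrac14|r|_e^2\quad\text{for all }v\in V.\tag{1.2}$$

### 1.2. Problem statement.

Let $N:U_{ad}\to[0,\infty)$ have bounded sublevel sets. Mosco convergence is replaced by the following hypothesis.

**(E1)** Whenever $e_n\rightharpoonup e$ in $U_{ad}$:

- 1°. $v_n\rightharpoonup v$ implies $\Phi(e,v)\le\liminf\Phi(e_n,v_n)$.
- 2°. Every $v\in\operatorname{dom}\Phi(e,\cdot)$ is the *weak* limit of a sequence $v_n$ such that, with $r_n=A(e_n)v_n-L(e_n)-A(e)v+L(e)$,
$$\limsup\big[\Phi(e_n,v_n)+\tfrac14|r_n|_{e_n}^2-N(e_n)\big]\le\Phi(e,v)-N(e).$$

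**(E2)** The functional $\mathcal L:U_{ad}\times V\to\mathbb R$ is bounded below and weakly sequentially lower semicontinuous.

Fix $\nu>0$. We consider two problems.

**Problem $(\mathcal P)$.** Minimize $J(e)=\mathcal L(e,u(e))+\nu N(e)$ over $U_{ad}$.

**Problem $(\mathcal P_r)$.** Minimize $J_r(e,u)=\mathcal L(e,u)+\nu N(e)+\nu G(e,u)$ over $U_{ad}\times V$.

**Remark 1.** Let $U$ be a Hilbert space, $T\in L(U,V)$, $C\in L(U,V^*)$, and
$$\Phi(e,v)=\Phi_0(e,v-Te),\qquad L(e)=f+Ce.$$
Suppose that $\Phi_0(e_n,\cdot)$ Mosco converges to $\Phi_0(e,\cdot)$ whenever $e_n\rightharpoonup e$. Then (E1) holds with $N(e)=c\|e\|^2$ for every $c>(M\|T\|+\|C\|)^2/4\alpha$. No compactness of $T$ or $C$ is needed.

Indeed, add $Te_n$ to a strong recovery sequence for $v-Te$. Then $r_n=(A(e_n)T-C)(e_n-e)+o(1)$, while $\|e_n-e\|^2=\|e_n\|^2-\|e\|^2+o(1)$.

### 1.3. Main result.

**Theorem 1.** *Assume* (H1), (E1) *and* (E2).

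1°. *Problem $(\mathcal P_r)$ has a solution, and $\min J_r\le\inf J$.*

2°. *Every minimizing sequence of $(\mathcal P)$ has a subsequence for which $e_n\rightharpoonup e_*$, $u(e_n)\rightharpoonup u_*$ and*
$$\alpha\|u_*-u(e_*)\|^2\le G(e_*,u_*)\le\lim N(e_n)-N(e_*).$$

3°. *Problem $(\mathcal P)$ has a solution in each of the following cases:*

- (a) *$N$ is weakly sequentially continuous;*
- (b) *some solution of $(\mathcal P_r)$ has zero gap;*
- (c) *$\mathcal L(e,u(e))\le\mathcal L(e,u)+\nu G(e,u)$ for all $(e,u)$.*

The proof depends on the following lemma.

**Lemma 2.** *Assume* (H1) *and* (E1). *Let $e_n\rightharpoonup e$ and let $N(e_n)+G(e_n,u_n)$ be bounded. Then $\{u_n\}$ is bounded. If $u_n\rightharpoonup u$, then*
$$N(e)+G(e,u)\le\liminf\,[N(e_n)+G(e_n,u_n)].$$

*Proof.* Write $A_n,L_n,\Phi_n$ for the data at $e_n$, and $A,L,\Phi$ for those at $e$. Fix $v\in\operatorname{dom}\Phi$ and take $v_n$ from (E1). Then $\Phi_n(v_n)\le C$ for large $n$. With $\rho_n=\|u_n-v_n\|$, the bound on the gap gives
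$$\Phi_n(u_n)-\Phi_n(v_n)\le C+C\rho_n-\alpha\rho_n^2 .$$
Suppose that $\rho_n\to\infty$ along a subsequence. Then $y_n=v_n+\rho_n^{-3/2}(u_n-v_n)\rightharpoonup v$, and convexity gives $\Phi_n(y_n)\to-\infty$. This contradicts ((E1), 1°), so $\{u_n\}$ is bounded.

Now let $u_n\rightharpoonup u$ and $d_n=(u_n-v_n)-(u-v)$. By (H1),
$$A_nu_n-L_n=Au-L+r_n+A_nd_n+o(1)\quad\text{in }V^*,$$
and $d_n$, $r_n$, $A_nd_n$ tend weakly to zero. Pairing with $u_n-v_n$ and using (1.2), we get
$$\langle A_nu_n-L_n,u_n-v_n\rangle\ge\langle Au-L,u-v\rangle-\tfrac14|r_n|^2_{e_n}+o(1).$$
Therefore $N(e_n)+G(e_n,u_n)$ is at least
$$\langle Au-L,u-v\rangle+\Phi_n(u_n)-\big[\Phi_n(v_n)+\tfrac14|r_n|^2_{e_n}-N(e_n)\big]+o(1).$$
Apply both parts of (E1) and take the supremum over $v$. □

*Proof of Theorem 1.* Along a minimizing sequence of $J_r$ the sum $N+G$ is bounded. By Lemma 2 a subsequence converges weakly, and by Lemma 2 and (E2) its limit is a minimizer. Since $J_r(e,u(e))=J(e)$, assertion 1° follows.

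For 2°, apply Lemmas 1 and 2 to $u_n=u(e_n)$, along a subsequence on which $N(e_n)$ converges.

In case (a), assertion 2° gives $u_*=u(e_*)$, so $e_*$ is optimal by (E2). In cases (b) and (c), a suitable solution $(e,u)$ of $(\mathcal P_r)$ satisfies $J(e)\le J_r(e,u)\le\inf J$. □

**Remark 2.** Theorem 1 of [15] is contained in case (a) with $N=0$. On a compact set weak and strong convergence coincide, and Mosco's strong recovery sequences have $r_n\to0$. The lower bound in (E2) is no restriction there. By Lemmas 1 and 2 the pairs $(e,u(e))$ form a weakly sequentially compact set, so $\mathcal L$ may be truncated from below.

## 2. Optimal Control of an Obstacle Problem (The operator and the convex set depend on the control)

### 2.1. Problem statement.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded and open. Put $U=V=H^1_0(\Omega)$ and $\|v\|=\|\nabla v\|_{L^2}$. Given constants $-\infty\le e_{\min}\le0\le e_{\max}\le\infty$, set
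$$I=[e_{\min},e_{\max}]\cap\mathbb R,\qquad U_{ad}=\{e\in V: e\in I\text{ a.e.}\},$$
$$A(e)v=-\operatorname{div}\big(\mathcal A(x,e)\nabla v+\mathbf a(x,e)v\big)+\mathbf b(x,e)\cdot\nabla v+a_0(x,e)v .$$

**(F1)** The coefficients are bounded and uniformly continuous on $\overline\Omega\times\mathbb R$, $\mathcal A\xi\cdot\xi\ge\alpha|\xi|^2$, and ((H1), 1°) holds.

For a fixed $f\in V^*$, the state $u=u(e)$ is defined by
$$u\ge e,\qquad\langle A(e)u-f,v-u\rangle\ge0\quad\text{for all }v\in V,\ v\ge e .\tag{2.1}$$
Testing with $v=e$ gives $\|u(e)\|\le C(1+\|e\|)$. Let $\mathcal B$ be a continuous, symmetric, positive definite matrix field on $\overline\Omega$, and put $B=-\operatorname{div}\mathcal B\nabla$.

**Problem $(\mathcal P_B)$.** Minimize $\mathcal L(e,u(e))+\nu\langle Be,e\rangle$ over $U_{ad}$.

We use the following standard facts [5, Section 6.4]. A nonnegative $\mu\in V^*$ is a Radon measure vanishing on sets of zero capacity, and $\langle\mu,v\rangle=\int v\,d\mu$ for the quasicontinuous representative of $v\in V$. Inequalities between Sobolev functions that hold a.e. also hold quasi-everywhere. A strongly convergent sequence in $V$ has a subsequence converging quasi-everywhere.

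For a pair $(e,u)$ write $w=u-e$ and $\mu=A(e)u-f$. Then $G(e,u)=\int w\,d\mu$ if $w\ge0$ and $\mu\ge0$, and $G=\infty$ otherwise.

If $e_n\rightharpoonup e$, the coefficients converge boundedly in measure, so (H1) holds. By Remark 1, Theorem 1 applies with $N$ a multiple of $\langle Be,e\rangle$. In particular, $(\mathcal P_B)$ is solvable whenever $\mathcal L$ satisfies (E2) and is nondecreasing in $u$. Indeed, $G(e,u)<\infty$ implies $u\ge u(e)$, as one sees by testing (2.1) with $\min(u,u(e))$, and so case (c) applies.

To find the exact relaxation we need one more assumption. Let $\mathcal A^s$ be the symmetric part of $\mathcal A$.

**(F2)** Either (A) $\mathcal A(x,r)$ does not depend on $r$, or (B) $\mathcal A^s(x,r)=a(x,r)\mathcal B(x)$ with a scalar function $a$.

In both cases $\mathcal A^s=a(x,r)\mathcal A_0(x)$, with $a=1$ in (A) and $\mathcal A_0=\mathcal B$ in (B). The skew part is not restricted further.

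Let $b_1\le\dots\le b_d$ be the roots of $\det(\mathcal B(x)-b\mathcal A^s(x,r))=0$, and put
$$\kappa(x,r)=\sqrt{b_1b_2}.$$
This function is uniformly continuous and lies between two positive constants. For $s\in I$ define $g(x,s,s)=0$ and
$$g(x,s,y)=\inf_{y<t\le e_{\max}}\frac1{t-y}\Big(\int_s^t\sqrt{\kappa(x,r)}\,dr\Big)^2\quad\text{for }y>s,\tag{2.2}$$
where $\inf\emptyset=\infty$. On $\{s<y<e_{\max}\}$ the minimizing values of $t-y$ stay locally in a compact subset of $(0,\infty)$. Hence $g$ is positive and continuous there. In case (A),
$$g=\begin{cases}4\kappa(y-s),&2y-s\le e_{\max},\\ \kappa(e_{\max}-s)^2/(e_{\max}-y),&y<e_{\max}<2y-s,\\ \infty&\text{otherwise.}\end{cases}\tag{2.3}$$
Finally, let
$$R(e,u)=\langle Be,e\rangle+\int_\Omega g(x,e,u)\,d\mu$$
if $e\in U_{ad}$, $u\in V$, $w\ge0$ and $\mu\ge0$, and let $R=\infty$ otherwise. We shall compare $R$ with
$$\overline R(e,u)=\inf\big\{\liminf\langle Be_n,e_n\rangle:\ e_n\in U_{ad},\ (e_n,u(e_n))\to(e,u)\text{ in }L^2\times L^2\big\}.$$
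By a diagonal argument, $\overline R$ is lower semicontinuous on $L^2\times L^2$ and a finite infimum is attained. Its sublevel sets are bounded in $V\times V$.

### 2.2. The lower bound.

For a constant symmetric positive definite matrix $\mathcal C$ and $\rho\in H^{-1}(\mathbb R^d)$, put
$$E_{\mathcal C}(\rho)=\langle\rho,(1-\operatorname{div}\mathcal C\nabla)^{-1}\rho\rangle=\int\frac{|\hat\rho|^2}{1+\mathcal C\xi\cdot\xi}\,d\xi .$$

**Lemma 3.** *Let $\mathcal A_0,\mathcal B$ be constant symmetric positive definite matrices, and let $\kappa_0=\sqrt{b_1b_2}$ for this pair. Let $\sigma_n\ge0$ be supported in a fixed compact set, with $\sigma_n\rightharpoonup\sigma$ in $H^{-1}(\mathbb R^d)$. Then $\rho_n=\sigma_n-\sigma$ satisfies*
$$\liminf\,[E_{\mathcal A_0}(\rho_n)-\kappa_0E_{\mathcal B}(\rho_n)]\ge0 .$$

*Proof.* After a linear change of variables, $\mathcal A_0$ is the identity and $\mathcal B=\operatorname{diag}(b_j)$. Put $\beta=b_1/b_2\le1$ and $\mathcal C=\operatorname{diag}(\beta,1,\dots,1)$. Then $\mathcal B\ge b_2\mathcal C$ and $\kappa_0=b_2\sqrt\beta$. For $\lambda>0$ let
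$$Q_\lambda(\rho)=\int|\hat\rho|^2\Big(\frac1{\lambda+|\xi|^2}-\frac{\sqrt\beta}{\lambda+\mathcal C\xi\cdot\xi}\Big)d\xi .$$
The functions $\hat\rho_n$ tend to zero pointwise and are locally uniformly bounded. Hence changing the positive constant in either denominator changes $Q_\lambda(\rho_n)$ by $o(1)$. The lower limit in the lemma is therefore at least $\liminf Q_\lambda(\rho_n)$, for every $\lambda$.

The fundamental solution
$$k_\lambda(x)=\int_0^\infty(4\pi t)^{-d/2}e^{-\lambda t-|x|^2/4t}\,dt$$
of $\lambda-\Delta$ is integrable and radially decreasing. The form $Q_\lambda$ has the convolution kernel
$$k_\lambda(x)-k_\lambda(x_1/\sqrt\beta,x_2,\dots,x_d)\ge0 .$$
By mollification, $Q_\lambda(\sigma_n)\ge0$. Consequently
$$Q_\lambda(\rho_n)=Q_\lambda(\sigma_n)-Q_\lambda(\sigma)+o(1)\ge-Q_\lambda(\sigma)+o(1).$$
Finally, $Q_\lambda(\sigma)\to0$ as $\lambda\to\infty$ by dominated convergence. □

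**Lemma 4.** *Under* (F1) *and* (F2), $\overline R\ge R$.

*Proof.* Let $e_n\rightharpoonup e$ and $u_n=u(e_n)\rightharpoonup u$ in $V$, with $\langle Be_n,e_n\rangle$ convergent. Put $z_n=e_n-e$, $v_n=u_n-u$ and $\mu_n=A(e_n)u_n-f$. By Rellich's theorem,
$$\mu_n-\mu=-\operatorname{div}(\mathcal A(x,e_n)\nabla v_n)+o(1)\quad\text{in }V^*.\tag{2.4}$$
Thus $\mu_n\rightharpoonup\mu\ge0$, and also $u\ge e$. Since $G(e_n,u_n)=0$,
$$u_n=e_n\in I\quad\mu_n\text{-a.e.}\tag{2.5}$$

Along a subsequence, $\mathcal B\nabla z_n\cdot\nabla z_n$ and $|\nabla v_n|^2+|\nabla z_n|^2$ converge vaguely to finite measures $\omega$ and $\omega'$. We have $\lim\langle Be_n,e_n\rangle\ge\langle Be,e\rangle+\omega(\Omega)$. Let $\vartheta$ be the density of the part of $\omega$ that is absolutely continuous with respect to $\mu$. It suffices to prove that $\vartheta\ge g(x,e,u)$ $\mu$-a.e.

*Case (A).* For $\tau\ge2$ put
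$$H_\tau(s,y)=2\tau(y-s)-\tau(\tau-2)(e_{\max}-y).$$
If $e_{\max}=\infty$, we use only $H_2=4(y-s)$. Then $H_\tau(s,s)\le0$ on $I$, and $\sup_\tau\kappa H_\tau=g$ by (2.3).

Take a ball centred at $x_0$ on which $\mathcal A,\mathcal B,\kappa$ oscillate by at most $\varepsilon$. Let $\zeta\ge0$ be a test function in this ball, and put $\kappa_0=\kappa(x_0)$ and $\rho_n=\zeta(\mu_n-\mu)$. By (2.5),
$$0\ge\int\zeta^2H_\tau(e_n,u_n)\,d\mu_n=\int\zeta^2H_\tau(e,u)\,d\mu+\langle\rho_n,\tau^2\zeta v_n-2\tau\zeta z_n\rangle+o(1).$$
A constant skew matrix contributes nothing to an operator in divergence form. So (2.4) gives, in $H^{-1}(\mathbb R^d)$,
$$\rho_n=(1-\operatorname{div}\mathcal A^s(x_0)\nabla)(\zeta v_n)-\operatorname{div}\big(\zeta(\mathcal A-\mathcal A(x_0))\nabla v_n\big)+o(1).$$
It follows that
$$\langle\rho_n,\zeta v_n\rangle\ge E_{\mathcal A^s(x_0)}(\rho_n)-C\varepsilon\|\zeta\nabla v_n\|_{L^2}^2+o(1).$$
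Young's inequality gives
$$2\kappa_0\tau\langle\rho_n,\zeta z_n\rangle\le\kappa_0^2\tau^2E_{\mathcal B(x_0)}(\rho_n)+\int\zeta^2\mathcal B(x_0)\nabla z_n\cdot\nabla z_n+o(1).$$
Combining these inequalities with Lemma 3, we obtain
$$\kappa_0\int\zeta^2H_\tau(e,u)\,d\mu\le\int\zeta^2d\omega+C_\tau\varepsilon\int\zeta^2d\omega' .$$
Thus $\kappa H_\tau\mu\le\omega+\varepsilon(C_\tau\omega'+|H_\tau|\mu)$ as measures on every such ball, and hence on $\Omega$. Letting $\varepsilon\to0$ gives $\vartheta\ge\kappa H_\tau(e,u)$ $\mu$-a.e. It remains to take the supremum over rational $\tau$.

*Case (B).* Here $\kappa=1/a$. Let $k:\mathbb R\to[k_0,k_1]$ be uniformly continuous, with $k_0>0$. Put
$$D(s)=\int_0^s\sqrt k,\qquad h(\delta,y)=\inf_{t>y}\frac{(D(t)-\delta)^2}{t-y}.$$
If $\delta\ge D(y)$, then $h=0$. If $\gamma=D(y)-\delta>0$, the choice $t-y=\gamma/\sqrt{k_1}$ gives $h\le4\sqrt{k_1}\gamma$. In this region the minimizing values of $t-y$ stay locally in a compact subset of $(0,\infty)$, so $h$ is locally Lipschitz. Where it is differentiable,
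$$\nabla h=(-2c,c^2),\qquad c=\frac{D(t)-\delta}{t-y}\le\frac h\gamma\le4\sqrt{k_1},$$
with $t$ a minimizer. Hence $h$ is Lipschitz on $\mathbb R^2$ and $h_\delta^2\le4h_y$ a.e.

By Jensen's inequality, mollification preserves the last relation. Mollify $h$, subtract a small constant and substitute $\delta=D(s)$. We obtain functions $H(s,y)$ with bounded, uniformly continuous gradients which approximate $g_k(s,y):=h(D(s),y)$ uniformly and satisfy
$$H(s,s)\le0,\qquad H_s^2\le4k(s)H_y .\tag{2.6}$$

Let $O\subset\Omega$ be an open set such that $k(r)\le\kappa(x,r)$ on $O\times I$, and let $0\le\zeta\in C_c^\infty(O)$. By (2.4) and (2.5),
$$0\ge\int\zeta H(e_n,u_n)\,d\mu_n=\int\zeta H(e,u)\,d\mu+\int\zeta\mathcal A(x,e_n)\nabla v_n\cdot(H_s\nabla z_n+H_y\nabla v_n)+o(1).\tag{2.7}$$
Here $H_s,H_y$ are evaluated at $(e_n,u_n)$. Since $aH_s^2\le4H_y$, the symmetric part of $\mathcal A$ contributes at least $-\int\zeta\mathcal B\nabla z_n\cdot\nabla z_n$ to the last integral.

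The skew part contributes $\int\Gamma(x,e_n,u_n)\nabla v_n\cdot\nabla z_n$. The matrix $\Gamma=\zeta H_s(\mathcal A-\mathcal A^s)$ is skew, bounded, uniformly continuous and compactly supported in $x$. We claim that this term tends to zero. By uniform approximation we may assume that $\Gamma$ is smooth with bounded derivatives. Put $\Theta(x,s,y)=\int_0^s\Gamma(x,r,y)\,dr$. For smooth $e,u$, skew symmetry gives $\sum_{i,j}\int\partial_i[\Theta_{ij}(x,e,u)]\,\partial_ju=0$, that is,
$$\int\Gamma(x,e,u)\nabla u\cdot\nabla e=-\sum_{i,j}\int(\partial_{x_i}\Theta_{ij})(x,e,u)\,\partial_ju .$$
This identity extends to $V\times V$ by density. Its right side is weakly sequentially continuous, because $|\partial_x\Theta|\le C|s|$. Expanding $\nabla u_n=\nabla u+\nabla v_n$ and $\nabla e_n=\nabla e+\nabla z_n$ on the left proves the claim.

Now (2.7) gives $\int\zeta H(e,u)\,d\mu\le\int\zeta\,d\omega$. Hence $\vartheta\ge g_k(e,u)$ $\mu$-a.e. in $O$. We apply this to the countably many functions
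$$k(r)=(1-1/j)\kappa(x_0,r)+j\min\{1,(r-e_{\max})^+\},$$
where $j\ge2$ and $x_0$ runs through a countable dense set. Each is admissible in a ball about $x_0$ whose radius depends only on $j$.

Given $x$, choose such balls containing $x$, with $j\to\infty$ and centres tending to $x$. Fix $s\in I$ and $y>s$. If the values $g_k(s,y)$ stay bounded along a subsequence, the corresponding minimizers have a cluster point $t>y$. The last term of $k$ forces $t\le e_{\max}$. Therefore $\liminf g_k(s,y)\ge g(x,s,y)$, and the proof is complete. □

### 2.3. The upper bound.

**Lemma 5.** *Let $\mathcal A_0,\mathcal B,\kappa_0$ be as in Lemma 3, and let $\theta>0$. There are Lipschitz functions $0\le q_n\le p_n\le1$ on $\mathbb R^d$, weakly null in $H^1_{loc}$, with $\sup(p_n-q_n)\to0$ and the following properties.*

1°. *$-\operatorname{div}\mathcal A_0\nabla p_n=\sigma_n-\gamma_n$, where $\sigma_n\ge0$ is supported in $\{p_n=1\}$, $\sigma_n\to\theta\,dx$ vaguely, and $\gamma_n\to\theta$ weakly\* in $L^\infty$.*

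2°. *In the vague sense, $\mathcal A_0\nabla p_n\cdot\nabla p_n\to\theta$ and $\varphi(q_n)\mathcal B\nabla q_n\cdot\nabla q_n\to\theta\kappa_0\int_0^1\varphi$ for every $\varphi\in C[0,1]$.*

*Proof.* Diagonalize as in Lemma 3. The functions will depend only on $x'=(x_1,x_2)$ and will be periodic with cell $[-1/n,1/n]^2$. Put $\ell=\pi n^2/(2\theta)$, and let $\phi(r)=\log(1/r)+(r^2-1)/2$ for $r\le1$ and $\phi(r)=0$ for $r>1$. In the cell set
$$p_n=\min\{1,\phi(n|x'|)/\ell\},\qquad q_n=\min\big\{1,\phi\big(n(b_2x_1^2/b_1+x_2^2)^{1/2}\big)/\ell\big\}.$$
Since $-1/r\le\phi'\le0$, we have $0\le p_n-q_n\le\ell^{-1}\log\sqrt{b_2/b_1}$. Both sequences tend to zero in $L^2_{loc}$.

As $\phi'(1)=0$, the singular part $\sigma_n$ of $-\Delta p_n$ lies on the boundary of $\{p_n=1\}$, and it is nonnegative. Moreover $\gamma_n=(4\theta/\pi)\mathbf 1_{\{0<p_n<1\}}$, whose mean tends to $\theta$.

Rescale $x_1$, pass to polar coordinates and substitute $p=\phi(r)/\ell$. The integral of $\varphi(q_n)\mathcal B\nabla q_n\cdot\nabla q_n$ over a cell becomes
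$$\kappa_0\frac{2\pi}\ell\int_0^1\varphi(p)\big(1-\phi^{-1}(\ell p)^2\big)\,dp .$$
Since $2\pi/\ell$ is $\theta$ times the area of the cell, this proves 2° for $q_n$. The same computation applies to $p_n$. The weak convergence in $H^1_{loc}$ and the convergence of $\sigma_n$ follow. □

**Lemma 6.** *Under* (F1) *and* (F2), $\overline R\le R$.

*Proof.* If $e\in U_{ad}$, $u\in V$, $u\ge e$ and $0\le\sigma\in V^*$, then (2.1) gives
$$\alpha\|u-u(e)\|^2\le\langle\sigma,u-e\rangle+\|A(e)u-f-\sigma\|_{V^*}\|u-u(e)\| .\tag{2.8}$$
It is therefore enough to construct approximate states. Let $R(e,u)<\infty$ and $\varepsilon>0$.

*Step 1: smoothing.* Choose $e_k\in U_{ad}\cap C_c^\infty$ and $0\le w_k\in C_c^\infty$ converging to $e$ and $w$ in $V$ and quasi-everywhere. Put $u_k=e_k+w_k$.

Since $R<\infty$, we have $u<e_{\max}$ $\mu$-a.e. on $\{w>0\}$. By Egorov's theorem there is a compact set $K\subset\{w>0,\ u<e_{\max}\}$ on which $e_k$ and $u_k$ converge uniformly, such that $\mu''=\mu|_{\Omega\setminus K}$ satisfies $\langle\mu'',w\rangle<\varepsilon^2$.

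Fix a large $k$, and then a sufficiently fine mollification $m\ge0$ of $\mu|_K$. Then $(e_k,u_k)$ is $\varepsilon$-close to $(e,u)$ in $V\times V$, we have $e_k<u_k<e_{\max}$ on $\operatorname{supp}m$, and
$$\|A(e_k)u_k-f-m-\mu''\|_{V^*}<\varepsilon,\qquad\langle\mu'',w_k\rangle<\varepsilon^2,$$
$$\langle Be_k,e_k\rangle+\int g(x,e_k,u_k)\,m\,dx<R(e,u)+\varepsilon .\tag{2.9}$$
From now on we drop the index $k$ and write $g(x)=g(x,e(x),u(x))$. If $m=0$, no further construction is needed. Otherwise let $0<\eta<\min_{\operatorname{supp}m}w$. Constants $C_1$ below may depend on $e,u,m$, but not on $\eta$.

*Step 2: the profile at one point.* Fix $x_0$ with $m(x_0)>0$, and freeze $x=x_0$ in $a$ and $\kappa$. Put $\kappa_0=a\kappa$, which does not depend on $r$. Let $s=e(x_0)$ and $y=u(x_0)$, let $t$ be a minimizer in (2.2), and put $c=(t-y)^{-1}\int_s^t\sqrt\kappa$. Then $g(x_0)=c^2(t-y)$.

Define $S(\tau)$ by $\int_s^{S(\tau)}\sqrt\kappa=c\tau$. The function $y+\tau-S(\tau)$ equals $w(x_0)$ at $\tau=0$ and vanishes at $\tau=t-y$. Let $\tau_1$ be the first point at which it equals $\eta$. Define $\lambda$ and increasing functions $Y,Z\in C^1[0,1]$ by
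$$\lambda=\int_0^{\tau_1}a(S(\tau))\,d\tau,\qquad\int_0^{Y(p)}a(S(\tau))\,d\tau=\lambda p,\qquad Z=S(Y)-s .$$
Then $Y(0)=Z(0)=0$ and $\kappa_0Z'^2=c^2\lambda Y'$. Hence
$$a(s+Z)Y'=\lambda,\qquad\kappa_0\int_0^1Z'^2\le\lambda g(x_0),\qquad s+Z\le e_{\max}-\eta,\qquad Y-Z\ge\eta-w(x_0),\tag{2.10}$$
with equality in the last relation at $p=1$.

Apply Lemma 5 to $\mathcal A_0(x_0)$, $\mathcal B(x_0)$ and $\theta=m(x_0)/\lambda$. Take a ball $O\subset\{m>0\}$ centred at $x_0$, and $\zeta\in C_c^\infty(O)$ with $0\le\zeta\le1$. Put
$$u_n=u+\zeta Y(p_n),\qquad e_n=e+\zeta Z(q_n).$$
Then $u_n\rightharpoonup u$ and $e_n\rightharpoonup e$. Suppose that $e,w,m$ and $mg$ oscillate by less than $\eta$ on $O$. Then (2.10) and $q_n\le p_n$ give $e_n\in U_{ad}$ and $u_n\ge e_n$.

Consider the field $\Xi_n=\mathcal A(x_0,s+Z(p_n))Y'(p_n)\nabla p_n$. It equals $\lambda\mathcal A_0(x_0)\nabla p_n$ plus the divergence of a skew matrix function of $p_n$. Thus $\Xi_n\rightharpoonup0$ in $L^2_{loc}$ and $-\operatorname{div}\Xi_n=\lambda(\sigma_n-\gamma_n)$. By Rellich's theorem,
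$$A(e_n)u_n-A(e)u=\zeta(\lambda\sigma_n-m(x_0))-\operatorname{div}F_n+o(1)\quad\text{in }V^*,\tag{2.11}$$
where
$$F_n=\zeta\big[\mathcal A(x,e_n)-\mathcal A(x_0,s+Z(p_n))\big]Y'(p_n)\nabla p_n .$$

For every sufficiently small $O$ we can choose $\zeta$, with $|O\cap\{\zeta\ne1\}|\le\eta|O|$, so that
$$\begin{aligned}
\limsup\int|F_n|^2&\le\eta^2|O|,\\
\limsup\langle B(e_n-e),e_n-e\rangle&\le\int_Omg+2\eta|O|,\\
\limsup\langle\zeta\lambda\sigma_n,u_n-e_n\rangle&\le C_1\eta|O| .
\end{aligned}\tag{2.12}$$
For the first bound, note that the bracket in $F_n$ is bounded, and that it is uniformly small where $\zeta=1$ if $O$ is small and $n$ is large. It then suffices to use Lemma 5, 2°, and to make $O\cap\{\zeta\ne1\}$ small. The second bound follows from Lemma 5, 2°, with $\varphi=Z'^2$, and from (2.10). For the third, note that $\lambda\sigma_n\to m(x_0)\,dx$, and that on $\operatorname{supp}\sigma_n$
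$$u_n-e_n=w+\zeta(\eta-w(x_0))+o(1)\quad\text{uniformly.}$$

*Step 3: covering.* By Vitali's theorem, finitely many disjoint balls $O_i$ of this kind cover $\{m>0\}$ up to a set of measure $\eta$. Perform the construction in all of them, and put
$$\sigma^{(n)}=\mu''+m\Big(1-\sum_i\zeta_i\Big)+\sum_i\zeta_i\lambda_i\sigma_n^i\ge0 .$$
By (2.9), (2.11), (2.12) and the weak convergence $u_n-e_n\rightharpoonup w$,
$$\limsup\|A(e_n)u_n-f-\sigma^{(n)}\|_{V^*}\le\varepsilon+C_1\eta,\qquad\limsup\langle\sigma^{(n)},u_n-e_n\rangle\le\varepsilon^2+C_1\eta .$$
Moreover, $\limsup\langle Be_n,e_n\rangle$ exceeds the original value of $R$ by at most $\varepsilon+C_1\eta$.

Choose $\eta$ with $C_1\eta\le\min(\varepsilon,\varepsilon^2)$. Then (2.8) gives $\limsup\|u_n-u(e_n)\|\le C\varepsilon$, where $C$ depends only on $\alpha$. For large $n$ the pair $(e_n,u(e_n))$ is thus $O(\varepsilon)$-close to the original pair in $L^2\times L^2$, and $\langle Be_n,e_n\rangle\le R+3\varepsilon$. Let $\varepsilon\to0$. □

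### 2.4. Existence theorem.

**Theorem 2.** *Assume* (F1), (F2) *and* (E2). *Then $\overline R=R$, and $\mathcal L+\nu R$ attains its minimum on $U_{ad}\times V$. Every minimizer $(e,u)$ with $\int(u-e)\,d\mu=0$ gives an optimal control $e$ for $(\mathcal P_B)$.*

*If $\mathcal L$ is also weakly sequentially continuous, the minimum equals the infimum of $(\mathcal P_B)$. In this case $(\mathcal P_B)$ has a solution if and only if some minimizer satisfies $\int(u-e)\,d\mu=0$.*

*Proof.* Lemmas 4 and 6 give $\overline R=R$. The sublevel sets of $R$ are therefore weakly sequentially compact, and the minimum is attained. Since $R(e,u(e))=\langle Be,e\rangle$, the minimum does not exceed the infimum of $(\mathcal P_B)$. By Lemma 1, a minimizer with zero gap gives an optimal control.

If $\mathcal L$ is continuous, a sequence realizing $\overline R$ at a minimizer shows that the two values agree. For any optimal control $e$, the pair $(e,u(e))$ is then a minimizer with zero gap. □

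**Remark 3.** The factor $\frac14$ in (E1) is sharp. For $A=B=-\Delta$ and $I=\mathbb R$ we have $R=\|e\|^2+4G$. If $\frac14$ were replaced by a positive $c<\frac14$, then $N=c\|e\|^2$ would satisfy the modified hypothesis. Lemma 2, applied to a sequence realizing $\overline R$, would give $G\le4cG$. This is false whenever $0<G<\infty$.

We do not determine $\overline R$ when (F2) fails. Theorem 1 still applies in that case.

## 3. Existence for Every Cost of the State (Fixed Operator)

We keep (F1), and suppose that $I=\mathbb R$, that $A$ does not depend on the control, and that $\mathcal L=\mathcal L(u)$. By (2.3), for $u,w\in V$ with $\mu=Au-f\ge0$ and $w\ge0$,
$$R(u-w,u)=\langle Bu,u\rangle+\langle Bw,w\rangle+2\langle2\kappa\mu-Bu,w\rangle .\tag{3.1}$$

**Theorem 3.** *For each $\nu>0$ the following are equivalent.*

1°. *$(\mathcal P_B)$ has a solution for every $\mathcal L(u)$ satisfying* (E2).

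2°. *$(\mathcal P_B)$ has a solution for every continuous $\mathcal L:L^2(\Omega)\to[0,\infty)$.*

3°. *$Bu\le2\kappa(Au-f)$ for every $u\in V$ with $Au\ge f$.*

*If the coefficients of $A$ and $B$ belong to $C^\infty(\Omega)$, these conditions are also equivalent to:*

4°. *$\mathcal B=\kappa\mathcal A^s$, the operator $\kappa A-B$ is multiplication by a function $c\ge0$, and $BA^{-1}f\le0$.*

*Proof.* Under 3°, formula (3.1) shows that every minimizer of $\mathcal L+\nu R$ has $w=0$. Theorem 2 then gives 1°. Clearly 1° implies 2°.

Assume 2°. The function $h(u)=\min_eR(e,u)$ is nonnegative and lower semicontinuous on $L^2$. Let $u_0\in V$ satisfy $\mu_0=Au_0-f\ge\varepsilon\,dx$ with $\varepsilon>0$. Put
$$\beta_0(t)=\sup_{\|u-u_0\|_{L^2}\le t}(h(u_0)-h(u)),\qquad\beta(t)=t+\int_1^2\beta_0(ts)\,ds .$$
The function $\beta_0$ is bounded and nondecreasing, and tends to zero at $0$. So $\beta$ is continuous, $\beta(0)=0$, and $\beta>\beta_0$ on $(0,\infty)$.

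For $\mathcal L(u)=\nu\beta(\|u-u_0\|_{L^2})$, every minimizer of $\mathcal L+\nu R$ therefore has $u=u_0$. By 2° and Theorem 2, one of them has $\int w\,d\mu_0=0$, that is, $w=0$. Now (3.1) gives $Bu_0\le2\kappa\mu_0$. Taking $u_0=u+\varepsilon A^{-1}1$ and letting $\varepsilon\to0$ proves 3°.

Writing $u=A^{-1}f+tv$ with $t\ge0$, we see that 3° is equivalent to $BA^{-1}f\le0$ together with
$$v\in V,\ Av\ge0\quad\Longrightarrow\quad Bv\le2\kappa Av .\tag{3.2}$$
By coercivity, $Av\ge0$ implies $v\ge0$. Hence 4° implies (3.2).

Conversely, assume (3.2) and smooth coefficients. Fix a point of $\Omega$, and choose affine coordinates in which it is the origin and $\mathcal A^s(0)$ is the identity. Define
$$\phi'(\rho)=-\rho^{1-d}(1+\rho^{1/2}),\quad\phi(1)=0,\qquad\phi_\eta(x)=\phi(\rho),\quad\rho=(|x|^2+\eta^2)^{1/2}.$$
With $t=|x|^2/\rho^2$,
$$-\Delta\phi_\eta=\tfrac t2\rho^{1/2-d}+(1-t)d\,|\phi'|/\rho\ge\tfrac12\rho^{1/2-d}\quad\text{for }\rho\le1.$$
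Also $A\phi_\eta+\Delta\phi_\eta=O(\rho^{1-d})$, uniformly in $\eta$. Let $\chi$ be a cutoff function equal to $1$ near the origin, and let $z=A^{-1}1$, which is smooth in $\Omega$. There is then a constant $C_0$ such that
$$v_\eta=\chi\phi_\eta+C_0z\quad\text{satisfies}\quad0\le Av_\eta\in L^\infty\quad\text{for }0<\eta<1 .$$
Apply (3.2) and let $\eta\to0$. For small $x\ne0$ and $\xi=x/|x|$ we obtain
$$|x|^{-d}\big(\operatorname{tr}\mathcal B(0)-d\,\mathcal B(0)\xi\cdot\xi\big)\le O(|x|^{1/2-d}).$$
Hence $\operatorname{tr}\mathcal B(0)\le db_1$, so all the $b_j$ coincide. Since the point was arbitrary, $\mathcal B=\kappa\mathcal A^s$. Thus $P=\kappa A-B=\mathbf p\cdot\nabla+c$ is a first order operator with smooth coefficients.

We claim that $Pv\ge0$ whenever $v\in V$ and $0\le Av\in L^\infty$. Given $y\in\Omega$, put
$$v_k=A^{-1}\big(\mathbf 1_{\{|x-y|>1/k\}}Av\big).$$
Then $v_k\to v$ in $V$, and in $C^1$ near $y$ by the interior $W^{2,p}$ estimates [11, Chapter 9]. Near $y$ we have $Av_k=0$, so $Pv_k(y)=-Bv_k(y)\ge0$ by (3.2). The claim follows.

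Apply the claim to $v_\eta$ and let $\eta\to0$. This gives
$$-|x|^{1-d}\,\mathbf p(0)\cdot\xi+o(|x|^{1-d})\ge0$$
for every direction $\xi$. So $\mathbf p(0)=0$, and hence $\mathbf p\equiv0$. Applying the claim to $z$ gives $cz\ge0$. As $z\ge0$ and $Az=1$, the function $z$ is positive on a dense set. Therefore $c\ge0$. □

**Remark 4.** Let $B=-\Delta$, and let $A=-\Delta+\mathbf b\cdot\nabla$ satisfy (F1) with smooth $\mathbf b$. An optimal obstacle exists for every cost as in 1° if and only if $\mathbf b=0$ and $f\le0$. In particular, for any nonzero drift and any load there is a continuous cost without an optimal control. So the relaxation in Theorem 1 cannot be avoided.

## References

1. Adams D. R. and Lenhart S., *An obstacle control problem with a source term*, Appl. Math. Optim. **47** (2003), 79–95.
2. Adams D. R., Lenhart S. and Yong J., *Optimal control of the obstacle for an elliptic variational inequality*, Appl. Math. Optim. **38** (1998), 121–140.
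3. Auslender A., *Optimisation. Méthodes numériques*, Masson, Paris, 1976.
4. Boccardo L. and Murat F., *Nouveaux résultats de convergence dans des problèmes unilatéraux*, Collège de France Seminar, Vol. II, Pitman, 1982.
5. Bonnans J. F. and Shapiro A., *Perturbation Analysis of Optimization Problems*, Springer, 2000.
6. Bucur D., Buttazzo G. and Trebeschi P., *An existence result for optimal obstacles*, J. Funct. Anal. **162** (1999), 96–119.
7. Cioranescu D. and Murat F., *Un terme étrange venu d'ailleurs*, Collège de France Seminar, Vol. II, Pitman, 1982.
8. Dal Maso G. and Longo P., *Γ-limits of obstacles*, Ann. Mat. Pura Appl. **128** (1981), 1–50.
9. Delort J.-M., *Existence de nappes de tourbillon en dimension deux*, J. Amer. Math. Soc. **4** (1991), 553–586.
10. Ghanem R., *Optimal control of unilateral obstacle problem with a source term*, arXiv:0803.1978.
11. Gilbarg D. and Trudinger N. S., *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.
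12. Harder F. and Wachsmuth G., *The limiting normal cone of a complementarity set in Sobolev spaces*, Optimization **67** (2018), 1579–1603.
13. Hehl A., Khimin D., Neitzel I., Simon N., Wick T. and Wollner W., *Coefficient control of variational inequalities*, arXiv:2307.00869.
14. Ito K. and Kunisch K., *Optimal control of obstacle problems by $H^1$-obstacles*, Appl. Math. Optim. **56** (2007), 1–17.
15. Lovíšek J., *Optimal control of a variational inequality with possibly nonsymmetric linear operator. Application to the obstacle problems in mathematical physics*, Acta Math. Univ. Comenianae **63** (1994), 1–23.
16. Mosco U., *Convergence of convex sets and of solutions of variational inequalities*, Adv. Math. **3** (1969), 510–585.
17. Sofonea M., Bollati J. and Tarzia D. A., *Optimal control of differential quasivariational inequalities with applications in contact mechanics*, arXiv:2009.04455.
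18. Xiao Y. and Sofonea M., *On the optimal control of variational-hemivariational inequalities*, arXiv:1912.11339.
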